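# Centrality Maximization with a Square Root of the Searches

Claude

*Autonomous unpublished manuscript*

## Abstract

Set betweenness maximization asks for $k$ nodes that together meet as many shortest paths as possible. Sampling algorithms find a $(1-1/e-\varepsilon)$-approximation from $\tilde O(k/(\varepsilon^2\mu))$ random shortest paths, where $\mu$ is the optimal centrality, and each path costs one graph search. We present CentRoot, which gives the same guarantee with $\tilde O\big(\sqrt{k/(\varepsilon^2\mu)}\big)$ searches and does not need to know $\mu$. On connected sparse graphs it runs in time $\tilde O(n^{3/2}/\varepsilon)$ for every $k$. We prove that $\Omega(\sqrt{k/\mu})$ searches are necessary, and that methods inspecting one pair of nodes at a time need $\Omega(k/\mu)$ pairs. For general set centralities, we also sharpen the explicit sample bound obtained from the VC-dimension, replacing a product of three logarithms by a single one.

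## 1 Introduction

Betweenness measures how much of a network's shortest-path traffic a node can observe or interrupt. To place several monitors, or to assess an attack on several nodes, one needs the betweenness of a *set*. Individual scores do not determine it, because different nodes may lie on the same paths.

Scalable algorithms sample shortest paths and then cover the sample greedily. Let $\mu$ be the largest centrality of a set of $k$ nodes. Pellegrina [1] proved that

$$
O\!\left(\frac{d_k\log(e/\mu)+\log(1/\delta)}{\varepsilon^2\mu}\right) \tag{1}
$$

samples give a $(1-1/e-\varepsilon)$-approximation with probability $1-\delta$. Here $d_k$ is a VC-dimension, and $d_k\le 2k\log_2(3k)\log_2(2b)$ when each sample has at most $b$ nodes. Every sample requires a graph search, which takes linear time in the worst case. Since $k/\mu$ can be of order $n$, the resulting time bound can be quadratic even on sparse graphs.

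**Our contributions.** We show that the number of searches can be polynomially smaller than (1).

- Our main result, Theorem 4.5, is an algorithm for set betweenness that uses $\tilde O(\varepsilon^{-1}\sqrt{k/\mu})$ searches. This halves the exponents of $k$, $1/\mu$ and $1/\varepsilon$ simultaneously. It holds for directed, undirected and weighted graphs.
- The dependence on $k/\mu$ is optimal, up to logarithms, among algorithms that access the graph through searches. No path-sampling algorithm can attain it (Theorem 4.8). Under the all-pairs shortest paths hypothesis, the exponent $1/2$ is also optimal for the running time on weighted directed graphs (Proposition 4.9).
- In the general sampling model of [1], the greedy algorithm needs only $O\big((k\log(e\bar b/\mu)+\log(1/\delta))/(\varepsilon^2\mu)\big)$ samples, where $\bar b\le b$ is the *average* number of nodes in a sample (Theorem 4.7).

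## 2 Related Work

The greedy algorithm with exact centralities gives a $(1-1/e)$-approximation after cubic-time preprocessing [2]. Mahmoody, Tsourakakis and Upfal [3] showed that $O((k\log n+\log(1/\delta))/(\varepsilon^2\mu))$ sampled paths suffice. The closest work is [1], which proves (1) and gives CentRA, a progressive algorithm with a data-dependent stopping rule. Xu et al. [4] later reduced the sampling effort by not requiring an accurate estimate for every group. Theorem 4.8 applies to path sampling under any stopping rule.

For maximum coverage from independent samples, Kehne [5] proves a tight bound of order $k\log n/\varepsilon^2$ for additive error. For influence maximization, Seddighin [6] and Zhang [7] removed the factor $k$ from the running time by truncating reachability searches. Those results do not address shortest paths.

Our algorithm builds on several known ideas. Sampling whole searches, forward or backward, appears in [8, 9], and we process a search as Brandes does [10]. The variance calculation in Lemma 4.1 is an instance of Hoeffding's decomposition [11], and we claim no novelty for it. The exponential relaxation is from Dughmi, Roughgarden and Yan [12]. Karimi et al. [13] applied stochastic gradients to concave relaxations of coverage.

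Our first phase resembles iterative scaling [14]. The second combines the Prod update [15] with variance reduction over doubling epochs [16, 17]. The rounding uses Levin's multiscale allocation of work [18]. The main technical step is Lemma 4.3, which makes the whole optimization cost about as much as one accurate gradient estimate, although the estimates are heavy-tailed.

## 3 Preliminaries

### 3.1 Set Centralities

Let $G=(V,E)$ be a simple graph with $n\ge2$ nodes and positive edge lengths. Fix $1\le k\le n$, $\varepsilon\in(0,1-1/e)$ and $\delta\in(0,1)$. Given a distribution of hyper-edges $h\subseteq V$, put

$$
f_S(h)=\mathbf 1[S\cap h\ne\emptyset],\qquad \mathcal C(S)=\mathbb E f_S(h),\qquad \mu=\mathcal C(S^*)=\max_{|S|\le k}\mathcal C(S).
$$

We take $|S^*|=k$, write $f_v$ for $f_{\{v\}}$, and assume $\mu>0$.

For *set betweenness*, draw $(s,t)$ uniformly from $V^2$ and let $h$ be the set of internal nodes of a uniformly random shortest $s$–$t$ path. Set $h=\emptyset$ if $s=t$ or there is no path. Except in Theorem 4.7, we use this distribution. At most one $s$–$t$ path has no internal node, so $\mu>0$ implies $\mu\ge1/(2n^3)$.

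A *search* computes the shortest-path DAG from or to one node. It takes $O(n+|E|)$ time for unit lengths and $O(n\log n+|E|)$ time in general. Real operations, including those on path counts and exponentials, have unit cost. We put $L=\ln(n/(\varepsilon\delta))$, and $\tilde O$ hides powers of $L$.

### 3.2 The Exponential Relaxation

For $x\in\mathbb R_{\ge0}^V$, write $|x|=\sum_vx_v$ and $x(h)=\sum_{v\in h}x_v$. Define

$$
F(x)=\mathbb E\big[1-e^{-x(h)}\big],\qquad g_v(x)=\partial_vF(x)=\mathbb E\big[f_v(h)e^{-x(h)}\big].
$$

The function $F$ is concave and nondecreasing, and $F(0)=0$. We use the following standard facts. All proofs are in the Appendix.

**Lemma 3.1.** For every $x\ge0$:

(a) $\langle g(x),x\rangle\le F(x)\le1$.

(b) If $|x|=k$ and $S$ consists of $k$ independent draws from $x/k$, then $\mathbb E\,\mathcal C(S)\ge F(x)$. For arbitrary $x$, $F(x)\le\max\{1,|x|/k\}\,\mu$.

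(c) $\mu\le F(x)+k\max_vg_v(x)$, and $F(x+\mathbf 1_{S^*})\ge F(x)+(1-1/e)(\mu-F(x))$.

## 4 CentRoot: Centrality Maximization with a Square Root of the Searches

Section 4.1 describes how we estimate values and gradients. Section 4.2 gives the algorithm and the main theorem. Section 4.3 treats independent samples and lower bounds.

### 4.1 Bounding the Estimation Error

Call $\phi$ *simple* if it is a linear combination of at most five functions of the form $h\mapsto\prod_{v\in h}\omega_v$. Examples are $e^{-x(h)}$, $1-e^{-x(h)}$ and $f_S(h)$.

Let $\psi$ be $\phi$ or one of the functions $\phi f_v$, and put $\Psi(s,t)=\mathbb E[\psi(h)\mid s,t]$. A dot in place of an argument denotes the average over $V$. Draw independent uniform nodes $s_1,\dots,s_r,t_1,\dots,t_r$, and define the *plain estimate*

$$
Z_\psi=\frac1r\sum_i\Psi(s_i,\cdot)+\frac1r\sum_j\Psi(\cdot,t_j)-\frac1{r^2}\sum_{i,j}\Psi(s_i,t_j).
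$$

**Lemma 4.1.** We have $\mathbb EZ_\psi=\mathbb E\psi$ and $\operatorname{Var}Z_\psi\le\mathbb E[\psi^2]/r^2$. For simple $\phi$, all $n+1$ estimates can be computed with $2r$ searches and $O(r(n+|E|))$ further operations.

A *median estimate* is the coordinatewise median of $O(L)$ independent plain estimates. By the Chebyshev and Hoeffding inequalities, each of its $n+1$ coordinates has error at most

$$
2\sqrt{\mathbb E[\psi^2]}\,/\,r, \tag{2}
$$

except with total probability $e^{-c_0L}$, where $c_0$ is a constant as large as we need. We call the estimate *accurate* when (2) holds. Every estimate below uses fresh randomness.

These bounds hold for a function chosen before sampling. They are not uniform over sets, because a set can be tailored to the sampled endpoints. Running the greedy algorithm with fresh estimates at each of its $k$ steps would cost about $k^{3/2}/(\varepsilon\sqrt\mu)$ searches. We therefore optimize in a different way.

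### 4.2 CentRoot Algorithm

Set $\rho=\varepsilon/10^4$. We have not optimized constants. The algorithm has three subroutines, and their parameter $\lambda$ will satisfy $n^{-O(1)}\le\lambda\le O(1)$.

The first subroutine makes all marginal gains small, while spending budget only in proportion to the value it gains.

> **Flatten$(\lambda)$**
> 1. Set $x^1=(\rho/n)\mathbf 1$ and $T=\lceil\log_2(n(1+12/\lambda)/\rho)\rceil$.
> 2. For $j=1,\dots,T$, compute a median estimate $\hat g$ of $g(x^j)$ with $r=\lceil6/\sqrt\lambda\rceil$, and set $x^{j+1}_v=x^j_v\max\{0,\ 4\hat g_v/\lambda+1/4\}$.
> 3. Return $X=\frac1T\sum_{j=1}^Tx^j$.

**Lemma 4.2.** Flatten uses $O(L^2/\sqrt\lambda)$ searches. If its estimates are accurate, then $\max_vg_v(X)\le\lambda$ and $|X|\le\rho+12F(X)/\lambda$.

The second subroutine maximizes $F(X+z)$ over $K=\{z\ge0:|z|=k\}$. Each epoch estimates the gradient precisely at one point $y$, and then takes many steps using cheap estimates of the change in the gradient.

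> **Ascend$(X,\lambda)$**
>
> Set $y=(k/n)\mathbf 1$. For $i=1,\dots,\lceil\log_2(1/\rho)\rceil$:
> 1. Let $a$ be a median estimate of $g(X+y)$ with $r=\lceil96\cdot2^i/\sqrt\lambda\rceil$, clipped to $[0,\lambda]^V$.
> 2. Set $z^1=(k/n)\mathbf 1$ and $T_i=\lceil168\cdot2^i\ln n\rceil$.
> 3. For $j=1,\dots,T_i$, put $d(h)=e^{-z^j(h)}-e^{-y(h)}$ and $\phi(h)=e^{-X(h)}\big(d(h)-d(h)^2/64\big)$. Compute plain estimates $\xi_v$ of $\mathbb E[\phi f_v]$ with $r=\lceil8/\sqrt\lambda\rceil$. Define $z^{j+1}\in K$ by
> $$z_v^{j+1}\ \propto\ z_v^j\big(20\lambda+\max\{a_v+\xi_v,\,-3\lambda\}\big).$$
> 4. Replace $y$ by a uniformly random one of $z^1,\dots,z^{T_i}$.
>
> Return $y$.

The truncation at $-3\lambda$ keeps the weights positive, but it biases the estimates upward. The term $-d^2/64$ offsets this bias in every coordinate. As a result, the analysis pays for variance only on the support of an optimal solution, and that variance decreases as the algorithm converges.

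**Lemma 4.3.** Suppose $\max_vg_v(X)\le\lambda$. Ascend uses $O(L/(\rho\sqrt\lambda))$ searches and returns $y\in K$ with

$$
\mathbb E\Big[\max_{u\in K}F(X+u)-F(X+y)\Big]\le\rho k\lambda .
$$

The third subroutine needs a number $U$ with $\mu\le U\le12$. Given a list of sets of size at most $k$, or of points of $K$, let $\mathrm{Best}(\text{list},\gamma)$ compute median estimates of their values ($\mathcal C$ or $F$) with $r=\lceil2\sqrt U/\gamma\rceil$ and return the item with the largest estimate. Here $\mathbb E\psi^2\le\mathbb E\psi\le U$. If the estimates are accurate, the returned item is therefore within $2\gamma$ of the best one.

> **Round$(x)$**
> 1. Set $\gamma=\rho U$ and $J=\lceil\log_2(3/\rho)\rceil$.
> 2. For $j=0,\dots,J-1$, draw $\lceil2^jJ\ln(3/\delta)\rceil$ independent sets as in Lemma 3.1(b), and let $S_j=\mathrm{Best}(\text{these sets},2^{j-1}\gamma)$.
> 3. Return $\mathrm{Best}(\{S_0,\dots,S_{J-1}\},\gamma/2)$.

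**Lemma 4.4.** For $x\in K$, Round uses $O(L^4/(\rho\sqrt U))$ searches. The probability that its estimates are accurate and its output has $\mathcal C(S)<F(x)-3\rho U$ is at most $\delta/3$.

The full algorithm starts by determining $\mu$ up to a constant factor.

> **Algorithm 1: CentRoot**
> 1. For $M=1,\frac12,\frac14,\dots$, let $X=\mathrm{Flatten}(M/k)$ and compute a median estimate of $F(X)$ with $r=\lceil2/\sqrt M\rceil$. Leave the loop when this estimate is at least $2M$.
> 2. Set $U=12M$, $\lambda=24U/k$, $X=\mathrm{Flatten}(\lambda)$ and $\theta=|X|/k$.
> 3. Run $\mathrm{Ascend}(X,\lambda)$ independently $\lceil\log_2(3/\delta)\rceil$ times. For each output $y$, form the candidate $X+(1-\theta)y$.
> 4. Let $x=\mathrm{Best}(\text{candidates},\rho U)$, and return $\mathrm{Round}(x)$.

**Theorem 4.5 (main theorem).** With probability at least $1-\delta$, CentRoot returns a set $S$ with $|S|\le k$ and $\mathcal C(S)\ge(1-1/e-\varepsilon)\mu$, after

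$$
O\!\left(\frac{\sqrt k\,L^2+L^4}{\varepsilon\sqrt\mu}\right)
$$

searches and in total time $\tilde O\big((n+|E|)\,\varepsilon^{-1}\sqrt{k/\mu}\big)$.

**Corollary 4.6.** If $G$ is connected (strongly connected, if directed) and $|E|\le n^2/8$, the running time is $\tilde O(|E|\sqrt n/\varepsilon)$ for every $k$.

### 4.3 Sample Complexity Bounds

We first consider an arbitrary hyper-edge distribution that is available only through independent samples. Let $\mathcal C_{\mathcal H}$ denote empirical centrality on a sample $\mathcal H$, and let $\bar b=\mathbb E|h|$.

**Theorem 4.7.** Suppose $\mathcal H$ consists of

$$
m\ge256\,\frac{k\ln(e\bar b/\mu)+\ln(2/\delta)}{\varepsilon^2\mu}
$$

independent hyper-edges. With probability at least $1-\delta$, every $S$ with $|S|\le k$ satisfies $|\mathcal C_{\mathcal H}(S)-\mathcal C(S)|\le\varepsilon\mu/2$, and the greedy algorithm on $\mathcal H$ returns a $(1-1/e-\varepsilon)$-approximation.

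This replaces the factor $\log(3k)\log(2b)\log(e/\mu)$ in the explicit form of (1) by $\log(e\bar b/\mu)$. Since $\bar b\le n\mu$, it also implies the bound of [3]. Bound (1) can still be smaller when special structure makes $d_k$ small.

For the lower bounds, a *pair query* $(s,t)$ reveals all shortest $s$–$t$ paths. A *node query* $v$ reveals all shortest paths that start or end at $v$. Sampling a path takes one pair query, and each search of CentRoot takes one node query.

**Theorem 4.8.** Let $\alpha\in(0,1]$, and let $q$ be a positive integer with $q^2\ge6k$. There is a family of unweighted directed graphs with $k/(18q^2)\le\mu\le k/(9q^2)$ such that any adaptive algorithm returning an $\alpha$-approximation with probability at least $2/3$ on every member needs, in the worst case,

(a) at least $\alpha q^2/4-1$ queries, if it accesses the edges only by pair queries;

(b) at least $\alpha q/4-1$ queries, if it accesses the edges only by node queries.

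For fixed $\alpha$, these bounds grow as $k/\mu$ and $\sqrt{k/\mu}$. The next result places no restriction on how the graph is accessed. Its reduction follows the approach of Abboud, Grandoni and Vassilevska Williams [19].

**Proposition 4.9.** Let $\beta\in(0,1/2]$. Suppose that, on weighted directed graphs with $k=1$, some algorithm finds a set of positive centrality with probability at least $2/3$ in time $\tilde O((n+|E|)(k/\mu)^{1/2-\beta})$. Then all-pairs shortest paths with polynomially bounded integer weights has a truly subcubic randomized algorithm.

## 5 Conclusions

Set betweenness can be maximized, with the usual approximation guarantee, using roughly the square root of the number of searches in (1). For fixed $\varepsilon$ and $\delta$, the bound is optimal up to logarithmic factors. We do not know whether the dependence on $\varepsilon$ is optimal.

Our comparisons concern worst-case cost, and we report no experiments. On many real networks a bidirectional search for one pair is much cheaper than a full search, so the practical crossover remains to be measured.

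## A Appendix

### A.1 Proofs of Sections 3.2 and 4.1

**Proof of Lemma 3.1.** Part (a) follows from $ae^{-a}\le1-e^{-a}$.

For (b), the draws miss $h$ with probability $(1-x(h)/k)^k\le e^{-x(h)}$. In particular $F(x)\le\mu$ when $|x|=k$. Monotonicity handles $|x|<k$, and concavity together with $F(0)=0$ handles $|x|>k$.

For (c), note that $\mu-F(x)\le\mathbb E[f_{S^*}(h)e^{-x(h)}]$. The first claim follows from $f_{S^*}\le\sum_{v\in S^*}f_v$. The second follows from $1-e^{-|h\cap S^*|}\ge(1-1/e)f_{S^*}(h)$. ∎

**Proof of Lemma 4.1.** Put $D(s,t)=\Psi(s,t)-\Psi(s,\cdot)-\Psi(\cdot,t)+\mathbb E\psi$. Then

$$
\mathbb E\psi-Z_\psi=\frac1{r^2}\sum_{i,j}D(s_i,t_j).
$$

Every row and column of $D$ has mean zero. Hence the summands have mean zero and are pairwise uncorrelated, as one sees by conditioning on a shared endpoint. Moreover, $D$ is the orthogonal projection of $\Psi$ onto the matrices with zero row and column means. Therefore

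$$
\operatorname{Var}Z_\psi=\mathbb ED^2/r^2\le\mathbb E\Psi^2/r^2\le\mathbb E\psi^2/r^2.
$$

For the computation, by linearity we may assume $\phi(h)=\prod_{v\in h}\omega_v$. A sampled source $s$ contributes $\sum_t\beta_t\Psi(s,t)$ to the first and third terms of $Z_\psi$, where $\beta_t=1/(rn)-|\{j:t_j=t\}|/r^2$.

In the shortest-path DAG of $s$, let $\sigma_t$ be the number of paths from $s$ to $t$. Temporarily set $\omega_s=1$, and compute

$$
A_s=1,\qquad A_t=\sum_{v\to t}A_v\omega_v,\qquad B_v=\sum_{v\to t}\Big(\frac{\beta_t}{\sigma_t}+\omega_tB_t\Big)
$$

by one forward and one backward pass.

For $\psi=\phi f_v$, splitting each path at $v$ shows that the contribution is $A_v\omega_vB_v$ if $v\neq s$ is reachable, and zero otherwise. For $\psi=\phi$, we have $\Psi(s,t)=A_t/\sigma_t$ for reachable $t$, and $\Psi(s,t)=1$ otherwise. The second term of $Z_\psi$ is computed in the same way in the reversed graph, with all coefficients equal to $1/(rn)$. ∎

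### A.2 Proofs of Section 4.2

**Proof of Lemma 4.2.** The search count follows from $T=O(L)$. For $\psi=f_ve^{-x(h)}$ we have $\mathbb E\psi^2\le g_v(x)$, so (2) gives

$$
|\hat g_v-g_v|\le\sqrt{g_v\lambda}/3\le g_v/2+\lambda/18 .
$$

Consequently,

$$
\frac{2g_v(x^j)}\lambda\le\frac{x^{j+1}_v}{x^j_v}\le\frac{6g_v(x^j)}\lambda+\frac12. \tag{3}
$$

The upper bound and Lemma 3.1(a) give

$$
|x^{j+1}|\le\tfrac12|x^j|+6F(x^j)/\lambda .
$$

By induction, $|x^j|\le1+12/\lambda$ for all $j$. Summing the same inequality gives $\sum_{j\le T}|x^j|\le2\rho+(12/\lambda)\sum_{j\le T}F(x^j)$. Since $T\ge2$ and $F$ is concave, $|X|\le\rho+12F(X)/\lambda$.

Finally, Hölder's inequality and the lower bound in (3) give

$$
g_v(X)\le\prod_{j=1}^Tg_v(x^j)^{1/T}\le\frac\lambda2\Big(\frac{x_v^{T+1}}{x_v^1}\Big)^{1/T}\le\frac\lambda2\Big(\frac{n(1+12/\lambda)}\rho\Big)^{1/T}\le\lambda. \qquad∎
$$

The proof of Lemma 4.3 uses a scalar inequality.

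**Lemma A.1.** For $a,b\ge0$, let $\Delta(a,b)=e^{-a}-e^{-b}+e^{-b}(a-b)$. Then $a(e^{-a}-e^{-b})^2\le2\Delta(a,b)$.

*Proof.* Put $p=e^{-a}$ and $q=e^{-b}$. Taylor's formula gives

$$
\Delta(a,b)=q\ln\frac qp-q+p=(q-p)^2\int_0^1\frac{1-\tau}{p+\tau(q-p)}\,d\tau .
$$

This is nonnegative, which settles the case $a=0$. For $a>0$, the integral decreases in $q$, and at $q=1$ it equals $(a-1+p)/(1-p)^2$. The trapezoid bound $1-p=\int_0^ae^{-x}dx\le a(1+p)/2$ gives $a-1+p\ge a(1-p)/2$. So the integral is at least $a/2$. ∎

**Proof of Lemma 4.3.** Epoch $i$ uses $O(2^iL/\sqrt\lambda)$ searches, which gives the total count.

Write $w(h)=e^{-X(h)}$ and $\bar g(z)=g(X+z)$. By assumption $\mathbb E[wf_v]\le\lambda$, so $\bar g(z)\in[0,\lambda]^V$ for $z\in K$. Let $u$ maximize $F(X+\cdot)$ on $K$. By first-order optimality, there is $\lambda^*\in[0,\lambda]$ such that $\bar g_v(u)=\lambda^*$ whenever $u_v>0$.

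*Step 1: a measure of progress.* For $z\in K$, define

$$
\Gamma(z)=\langle\bar g(z),u-z\rangle\le k\lambda,\qquad R(z)=\mathbb E\big[w(h)\,u(h)\,(e^{-z(h)}-e^{-u(h)})^2\big].
$$

Expanding the definitions gives

$$
\Gamma(z)=\big(F(X+u)-F(X+z)\big)+\mathbb E\big[w(h)\Delta(u(h),z(h))\big].
$$

Both terms are nonnegative. With Lemma A.1, this yields

$$
0\le F(X+u)-F(X+z)\le\Gamma(z),\qquad R(z)\le2\Gamma(z). \tag{4}
$$

*Step 2: bias and second moment.* Fix an inner step, and condition on everything before it. Write $z=z^j$, $z^+=z^{j+1}$ and $c=1/64$, and put

$$
\eta=\|a-\bar g(y)\|_\infty\le\lambda,\qquad \nu_v=\mathbb E[wf_vd^2]\le\lambda,\qquad \Sigma=\sum_vu_v\nu_v .
$$

By (4),

$$
\Sigma=\mathbb E[w(h)u(h)d(h)^2]\le2R(z)+2R(y)\le4\Gamma(z)+4\Gamma(y). \tag{5}
$$

Let $\hat g_v=a_v+\xi_v$ and $\tilde g_v=\max\{\hat g_v,-3\lambda\}$. Since $|d|\le1$, we have $\phi^2\le4wd^2$. Lemma 4.1 then gives

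$$
m_v:=\mathbb E\hat g_v=\bar g_v(z)-c\nu_v+\big(a_v-\bar g_v(y)\big)\ge-2\lambda,\qquad \operatorname{Var}\hat g_v\le4c\lambda\nu_v .
$$

Using $(\tau-\lambda)_+\le\tau^2/(4\lambda)$, we obtain

$$
0\le\tilde g_v-\hat g_v\le(m_v-\hat g_v-\lambda)_+\le(\hat g_v-m_v)^2/(4\lambda).
$$

Truncation therefore raises the mean by at most $c\nu_v$, and

$$
\bar g_v(z)-c\nu_v-\eta\ \le\ \mathbb E\tilde g_v\ \le\ \bar g_v(z)+\eta .
$$

Weight the lower bound by $u_v$ and the upper bound by $z_v$. This gives

$$
\mathbb E\langle\tilde g,u-z\rangle\ge\Gamma(z)-c\Sigma-2k\eta. \tag{6}
$$

Truncation does not increase the distance to $\lambda^*$. Thus, whenever $u_v>0$,

$$
\mathbb E(\tilde g_v-\lambda^*)^2\le4c\lambda\nu_v+3\big(\bar g_v(z)-\bar g_v(u)\big)^2+3c^2\nu_v^2+3\eta^2 .
$$

By Cauchy–Schwarz, $(\bar g_v(z)-\bar g_v(u))^2\le\lambda\,\mathbb E[wf_v(e^{-z(h)}-e^{-u(h)})^2]$. Summing with weights $u_v$ and using (4),

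$$
\sum_vu_v\,\mathbb E(\tilde g_v-\lambda^*)^2\le\lambda\big(7c\Sigma+6\Gamma(z)+3k\eta\big). \tag{7}
$$

*Step 3: the potential.* Let $\Phi(z)=\sum_vu_v\ln(k/z_v)\ge0$, so that $\Phi(z^1)=k\ln n$. With $\ell(\tau)=\ln(20\lambda+\tau)$, the update satisfies

$$
\Phi(z)-\Phi(z^+)=\sum_vu_v\,\ell(\tilde g_v)-k\,\ell\big(\langle z,\tilde g\rangle/k\big).
$$

On $[-3\lambda,\infty)$ we have $-(17\lambda)^{-2}\le\ell''\le0$. Expand both terms at $\lambda^*$, using the lower bound on $\ell''$ for the first and concavity for the second. With $\kappa=20\lambda+\lambda^*\le21\lambda$, we get

$$
\kappa\big(\Phi(z)-\Phi(z^+)\big)\ge\langle\tilde g,u-z\rangle-\frac1{24\lambda}\sum_vu_v(\tilde g_v-\lambda^*)^2 .
$$

Take expectations, apply (6) and (7), and then apply (5):

$$
\kappa\,\mathbb E[\Phi(z)-\Phi(z^+)]\ \ge\ \tfrac34\Gamma(z)-2c\Sigma-3k\eta\ \ge\ \tfrac12\Gamma(z)-\tfrac18\Gamma(y)-3k\eta. \tag{8}
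$$

*Step 4: the epochs.* Let $\Gamma_i$ be the expectation of $\Gamma(y)$ after epoch $i$, so $\Gamma_0\le k\lambda$. Sum (8) over the epoch. Since the new $y$ is a uniformly random iterate,

$$
\Gamma_i\le\tfrac14\Gamma_{i-1}+6k\,\mathbb E\eta+\frac{42k\lambda\ln n}{T_i}.
$$

If $a$ comes from an accurate estimate, then $\eta\le2^{-i}\lambda/48$. Otherwise $\eta\le\lambda$, and for large enough $c_0$ this case has probability at most $\rho/96\le2^{-i}/48$. Hence $\mathbb E\eta\le2^{-i}\lambda/24$, and

$$
\Gamma_i\le\tfrac14\Gamma_{i-1}+2^{-i-1}k\lambda .
$$

By induction, $\Gamma_i\le2^{-i}k\lambda$. The lemma follows from (4). ∎

**Proof of Lemma 4.4.** For one random set $S$, let $Y=\mathcal C(S)-F(x)+2\gamma$. Lemma 3.1(b) gives $\mathbb EY\ge2\gamma$. Also $Y\le3U\le2^J\gamma$, so

$$
Y\le\gamma+\sum_{j=0}^{J-1}2^j\gamma\,\mathbf 1[Y\ge2^j\gamma].
$$

Taking expectations shows that some $j$ satisfies $\Pr(Y\ge2^j\gamma)\ge2^{-j}/J$. With probability at least $1-\delta/3$, such a set is drawn at level $j$. If the estimates are accurate, then $\mathcal C(S_j)\ge F(x)-2\gamma$, and the final selection loses at most $\gamma$.

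Level $j$ evaluates $O(2^jL^2)$ sets. Each evaluation takes $O(L/(2^j\rho\sqrt U))$ searches, where the ceiling in $r$ is absorbed because $2^j\rho\le3$ and $U\le12$. There are $O(L)$ levels, and the final selection costs $O(L^2/(\rho\sqrt U))$. ∎

**Proof of Theorem 4.5.** We first describe a run in which all median estimates outside Ascend are accurate.

*The scale.* In line 1, the estimate of $F(X)$ has error at most $\sqrt{F(X)M}\le(F(X)+M)/2$.

If the loop continues, then $F(X)<5M$. Lemmas 3.1(c) and 4.2 give $\mu\le F(X)+M<6M$. So the loop terminates, and its last value satisfies $\mu\le12M$.

When the loop stops, $F(X)\ge M$. Lemmas 3.1(b) and 4.2 give

$$
F(X)\le\big(1+12F(X)/M\big)\mu\le13F(X)\mu/M ,
$$

so $M\le13\mu$. Therefore $\mu\le U\le156\mu$.

*The fractional solution.* In line 2, Lemmas 4.2 and 3.1(b) give

$$
\theta\le\rho+\frac{F(X)}{2\mu}\le\rho+\frac{\max\{1,\theta\}}2. \tag{9}
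$$

Thus $\theta<1$, and every candidate lies in $K$.

Put $\alpha=1-1/e$, and recall that $k\lambda=24U$. By Lemma 4.3, Markov's inequality and Lemma 3.1(c), each run of Ascend satisfies

$$
F(X+y)\ge F(X)+\alpha(\mu-F(X))-48\rho U
$$

with probability at least $1/2$. Some run does so except with probability $\delta/3$. For that run, concavity gives

$$
\begin{aligned}
F(X+(1-\theta)y)&\ge F(X)+(1-\theta)\alpha(\mu-F(X))-48\rho U\\
&\ge\alpha\mu+F(X)/e-\theta\alpha\mu-48\rho U\\
&\ge\alpha\mu-49\rho U .
\end{aligned}
$$

The last step uses (9) and $\alpha/2<1/e$.

*The output.* Best loses at most $2\rho U$. Round loses at most $3\rho U$, except with probability $\delta/3$. Hence

$$
\mathcal C(S)\ge\alpha\mu-54\cdot156\,\rho\mu\ge(\alpha-\varepsilon)\mu .
$$

*Failure probability and cost.* Until an inaccurate estimate occurs, at most $O(L^2/\varepsilon)$ median estimates are made outside Ascend. For large enough $c_0$, the probability that any of them is inaccurate is at most $\delta/3$. The total failure probability is therefore at most $\delta$.

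The costs in line 1 form a geometric series, so lines 1 and 2 use $O(L^2\sqrt{k/\mu})$ searches. Line 3 uses $O(L^2\sqrt{k/\mu}/\varepsilon)$, and line 4 uses $O(L^4/(\varepsilon\sqrt\mu))$. All other work takes $\tilde O(n+|E|)$ time per search. ∎

**Proof of Corollary 4.6.** Distinct nonadjacent nodes always give a nonempty hyper-edge. So $\Pr(h\ne\emptyset)\ge1-1/n-2|E|/n^2\ge1/4$. A uniformly random $k$-set meets any nonempty $h$ with probability at least $k/n$. Hence $k/\mu\le4n$, and Theorem 4.5 applies. ∎

### A.3 Proofs of Section 4.3

We use three standard results, which also underlie [1]. Let $\mathcal F$ be a finite family of $[0,1]$-valued functions with variances at most $\nu$. Let $Z$ be either one-sided supremum deviation of their empirical means on $m$ independent samples. With independent uniform signs $\sigma_i$, put $\mathsf R(\mathcal F)=\mathbb E\max_{f\in\mathcal F}\frac1m\sum_i\sigma_if(h_i)$.

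- *Symmetrization* [20, Lemma 26.2]: $\mathbb EZ\le2\mathsf R(\mathcal F)$.
- *Contraction* [20, Lemma 26.9]: composing a family of real functions with a 1-Lipschitz map does not increase $\mathsf R$.
- *Bousquet's inequality* [21]: with probability at least $1-e^{-x}$, $Z\le\mathbb EZ+\sqrt{2x(\nu+2\mathbb EZ)/m}+x/(3m)$.

**Proof of Theorem 4.7.** Put $p_v=\mathcal C(\{v\})$, $p=\mu/k$ and $B=\bar b/\mu\ge1$. Since $\sum_vp_v=\bar b$, the set $W=\{v:p_v>p\}$ has at most $kB$ nodes. It has at most $B^k(1+1/B)^{|W|}\le(eB)^k$ subsets of size at most $k$.

Fix such a subset $A$, and let $\mathcal F_A=\{f_S:|S|\le k,\ S\cap W=A\}$. We have $f_{A\cup T}=\min\{1,f_A+\sum_{v\in T}f_v\}$. After contraction, the term $f_A$ contributes zero in expectation, so

$$
\mathsf R(\mathcal F_A)\le\bar R:=\mathbb E\max_{T\subseteq V\setminus W,\ |T|\le k}\ \sum_{v\in T}\zeta_v,\qquad \zeta_v=\frac1m\sum_i\sigma_if_v(h_i).
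$$

Let $\tau=\varepsilon/16$ and $\chi(t)=\cosh(\tau mt)-1$. For $v\notin W$, the bound $\cosh\tau-1\le\tau^2$ and convexity of the exponential give

$$
\mathbb E\chi(\zeta_v)=\big(1+p_v(\cosh\tau-1)\big)^m-1\le e^{p_v\tau^2m}-1\le\frac{p_v}p\big(e^{p\tau^2m}-1\big).
$$

The function $\chi$ is convex and nonnegative, with $\chi(0)=0$. Applying Jensen's inequality twice,

$$
\chi(\bar R/k)\le\frac1k\sum_{v\notin W}\mathbb E\chi(\zeta_v)\le B\big(e^{p\tau^2m}-1\big).
$$

Hence $e^{\tau m\bar R/k}\le2Be^{p\tau^2m}$, which gives

$$
\bar R\le\frac{k\ln(2B)}{\tau m}+\tau\mu\le\frac{\varepsilon\mu}8 .
$$

By symmetrization, both one-sided deviations of $\mathcal F_A$ have mean at most $\varepsilon\mu/4$. Apply Bousquet's inequality with $\nu=\mu$ and $x=\ln(2(eB)^k/\delta)$. Since $x/m\le\varepsilon^2\mu/256$, each deviation is at most $\varepsilon\mu/2$ except with probability $e^{-x}$. A union bound over $A$ and the two sides proves the first claim.

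On this event, the greedy set $S$ satisfies

$$
\mathcal C(S)\ge(1-1/e)\,\mathcal C_{\mathcal H}(S^*)-\varepsilon\mu/2\ge(1-1/e-\varepsilon)\mu. \qquad∎
$$

**Proof of Theorem 4.8.** Take three layers $A,B,Z$, each with $k^2q^2$ nodes. Split $A$ and $Z$ into $q$ equal groups each, and split $B$ into $k$ equal groups. Independently for $i=1,\dots,k$, choose a uniform *hub* $b_i\in B_i$ and a uniform *cell* $(a_i,c_i)\in[q]^2$. Add all edges from $A_{a_i}$ to $b_i$ and from $b_i$ to $Z_{c_i}$.

If $D$ distinct cells are chosen, then $\mu=D/(9q^2)$. A set containing $H$ hubs has centrality at most $H/(9q^2)$. The family consists of the outcomes with $D\ge k/2$. Since $\mathbb E[k-D]\le\binom k2/q^2\le k/12$, these outcomes have probability at least $5/6$.

Consider an algorithm that makes at most $Q$ queries on members of the family, and cut it off after $Q$ queries on other inputs. On the random graph, its output contains at least $\alpha k/2$ hubs with probability at least $\frac56\cdot\frac23>\frac12$. Thus $\mathbb EH\ge\alpha k/4$.

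Now fix $i$, the other hubs and cells, and the algorithm's coins. Run the algorithm on the graph without the edges of hub $i$. This run is independent of $(b_i,a_i,c_i)$. Restoring those edges changes an answer only in the following cases:

- A node query lies in $A_{a_i}\cup Z_{c_i}\cup\{b_i\}$. For each query, this has probability at most $1/q$.
- A pair query lies in $A_{a_i}\times Z_{c_i}$, or has one endpoint $b_i$ and the other outside $B$. For each query, this has probability at most $1/q^2$.

The output of this run contains $b_i$ with probability at most $k/|B_i|=1/q^2$. So the true output contains $b_i$ with probability at most $(Q+1)/q^2$ for pair queries, and at most $(Q+1)/q$ for node queries. Summing over $i$ and comparing with $\mathbb EH\ge\alpha k/4$ proves both claims. ∎

**Proof of Proposition 4.9.** By [22], it suffices to detect a negative triangle in truly subcubic time. The input is a complete tripartite graph with parts $A,B,Z$ of size $N$ and integer weights $w\in[-W,W]$, where $1\le W\le N^{O(1)}$.

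Identify $B$ with $\{1,\dots,N\}$. Direct the edges $A\to B$, $B\to Z$ and $A\to Z$, and give them the positive lengths

$$
\begin{aligned}
\ell(a,b)&=(N+1)(w(a,b)+2W)+b,\\
\ell(b,c)&=(N+1)(w(b,c)+2W),\\
\ell(a,c)&=(N+1)(4W-w(a,c)).
\end{aligned}
$$

The length of the path $a\to b\to c$ minus the length of the edge $a\to c$ is

$$
(N+1)\big(w(a,b)+w(b,c)+w(a,c)\big)+b .
$$

This is negative exactly when the triangle is negative. All $a$–$c$ paths have distinct lengths modulo $N+1$, so shortest paths are unique.

It follows that every node of positive centrality belongs to a negative triangle. Conversely, if a negative triangle exists, then $\mu\ge1/(9N^2)$. Run the assumed algorithm for $\tilde O(N^{3-2\beta})$ steps, and check in $O(N^2)$ time whether it has returned a node of a negative triangle. This test never errs when there is no negative triangle, and succeeds with probability at least $2/3$ when there is one. ∎
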